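# The minimizer selected by an inertial gradient algorithm with small step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** László's inertial gradient algorithm with $\beta=1-\gamma s$ tends, as the step size $s$ vanishes, to the equation $\ddot x+\frac\alpha t\dot x+\nabla g(x)=0$, in which $\gamma$ does not appear. We ask whether the algorithm and the equation converge to the same point. Near a nonresonant Morse–Bott manifold of minimizers they do when $\alpha>2$. When $\alpha<2$ they follow different selection rules. The equation is governed by a weighted sum of square roots of Hessian eigenvalues, whereas the algorithm, for $\gamma$ large enough, minimizes the smallest positive eigenvalue. In codimension one we find the exact threshold in $\gamma$ for uniform-in-time approximation and the optimal order of the distance between the two limits.

## 1 Introduction

Let $g:\mathbb R^m\to\mathbb R$ be a smooth, possibly nonconvex function. László [1] proposed to minimize $g$ by the scheme

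$$x_{n+1}=y_n-s\nabla g(y_n),\qquad y_n=x_n+\frac{\beta n}{n+\alpha}(x_n-x_{n-1}),\qquad x_0=y_0, \tag{1}$$

with $\alpha>0$ and $0<\beta<1$. For an $L_g$-Lipschitz gradient and $s<2(1-\beta)/L_g$, he proved that bounded sequences converge under a Kurdyka–Łojasiewicz hypothesis. He also observed that the choice

$$\beta=1-\gamma s,\qquad \gamma>0\ \text{fixed}, \tag{2}$$

leads, as $s\to0$, to the equation of Su, Boyd and Candès [2],

$$\ddot x+\frac\alpha t\dot x+\nabla g(x)=0,\qquad x(0)=x_0,\quad \dot x(0)=0. \tag{3}$$

Under (2) his step size condition reads $\gamma>L_g/2$. So his convergence proof rests on a parameter that is absent from (3). Write $x_\infty(s)=\lim_n x_n$. Does $\gamma$ leave a trace on this point, and does $x_\infty(s)$ approach the limit of (3) at all?

We answer these questions when (3) is attracted by a manifold $M$ of minimizers. Let $\lambda_1<\dots<\lambda_k$ be the positive eigenvalues of $\nabla^2g$ on $M$. Under the hypotheses stated below, we obtain the following.

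- If $\alpha>2$, the limits $s\to0$ and $n\to\infty$ commute (Corollary 5).
- If $\alpha<2$, the equation moves along $M$ in the potential $\sum c_j\sqrt{\lambda_j}$, with weights depending on $x_0$ (Theorem 6). For $\gamma>\lambda_1$ the algorithm forgets the weights and minimizes $\lambda_1$ alone (Theorem 7). The two limits can differ on an open set of starting points of a polynomial (Remark 8).
- If $\alpha<2$ and $k=1$, let $\lambda$ be the value of $\lambda_1$ at the limit of (3). The algorithm follows the equation uniformly in time exactly when $\gamma\ge(1-\alpha)\lambda$. The distance between the limits is then at most of order
$$\Psi(s)=s^{\frac{\gamma-(1-\alpha)\lambda}{4(\gamma+\lambda)}}\,|\ln s|^{-\frac{\alpha\lambda}{2(\gamma+\lambda)}}, \tag{4}$$
and this order is attained in the plane (Theorem 10).

For convex $g$, the trajectories of (3) converge when $\alpha\ge3$ [3, 4]. Morteza [5] showed that they need not when $\alpha<3$, using transverse oscillations to push a trajectory along a valley. Nonconvex potentials are studied in [6, 7]. It is also known that Nesterov's extrapolation contains a Hessian-driven damping of order $\sqrt s$ [8, 9].

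The potential $\sum c_j\sqrt{\lambda_j}$ is classical for conservative systems with stiff constraints [10, 11, 12]. Our Lemma 2 is a standard normal form from that theory (compare [13]).

The closest selection results in optimization use other mechanisms. Label noise decreases the trace of the Hessian [14], and oscillating first-order methods decrease its largest eigenvalue [15, 16]. The smallest positive eigenvalue occurs in [17] as the limit of an explicit penalty. Constant momentum on diagonal networks is treated in [18]. To our knowledge, the selection of $\lambda_1$ by a momentum method, the threshold and the order (4) are new.

The hidden Hessian damping makes the stiffer normal modes die out first. We capture this in Section 2 by a decrease property for the energy divided by the action of the softest mode. In Section 3 we follow the oscillations along $M$ until friction stops them.

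## 2 The limit of the generated sequences

Throughout, $g\in C^\infty(\mathbb R^m)$, $\beta$ is given by (2), and we assume the following.

**(H1)** $M$ is an embedded submanifold of codimension $k$, $1\le k<m$, on which $g=0$ and $\nabla g=0$. For $z\in M$, the matrix $\nabla^2g(z)$ has $k$ positive eigenvalues $\lambda_1(z)<\dots<\lambda_k(z)$. We put $\omega_j=\sqrt{\lambda_j}$.

**(H2)** For some integer $N\ge3$ with $(N-1)\alpha>2$, one has $\sum\nu_j\omega_j(z)\ne0$ whenever $z\in M$, $\nu\in\mathbb Z^k$ and $0<\sum|\nu_j|\le N$.

Apart from the simplicity of the eigenvalues, (H1) is the local structure of a set of minimizers with Łojasiewicz exponent $1/2$ [19]. Condition (H2) is automatic for $k=1$. For $\alpha>1$ it only requires $\omega_l\ne\omega_i+\omega_j$. The manifold $M$ may be a small open piece of the set of minimizers.

**Definition 1.** The solution of (3) is *attracted by $M$* if it is global and bounded and all its cluster points lie in $M$.

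Let $E(u,v)=g(u)+\frac12\|v\|^2$. Along such a solution $E$ decreases, $g(x(t))\to0$ and $\int_1^\infty\|\dot x\|^2/t<\infty$. Hence $\dot x(t)\to0$.

We first turn the iterates into a curve. Put

$$\varepsilon=\sqrt s,\quad t_n=n\varepsilon,\quad a(t)=\frac\alpha t+\gamma\varepsilon,\quad w_n=(u_n,v_n)=\Big(\frac{x_n+x_{n-1}}2,\frac{x_n-x_{n-1}}\varepsilon\Big).$$

We often use $\varepsilon=O(a)$ and $\dot a=O(a^2)$. For $w=(u,v)$ let $|w|_g=\|v\|+\|\nabla g(u)\|$ and

$$\mathcal X(t,w)=\big(v,\,-\nabla g(u)-a(t)v-\varepsilon\nabla^2g(u)v\big).$$

With $\mathcal X_n=\mathcal X(t_n,w_n)$, define

$$w(t_n+\tau)=w_n+\tau\mathcal X_n+\frac{\tau^2}{\varepsilon^2}(w_{n+1}-w_n-\varepsilon\mathcal X_n),\qquad0\le\tau\le\varepsilon.$$

This curve is jointly continuous in $t$ and $\varepsilon>0$. For $\varepsilon=0$ we let $w=(x,\dot x)$ be the solution of (3).

**Lemma 1.**

(i) If the solution of (3) exists on $[0,T]$, then $\max_{0<t_n\le T}\|w_n-(x,\dot x)(t_n)\|\to0$ as $\varepsilon\to0$.

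(ii) If $t_n\ge1$ and $w_n$ lies in a fixed compact set, then $\dot w=\mathcal X(t,w)+O(\varepsilon a|w|_g)$ on $(t_n,t_{n+1})$.

*Proof.* Let $\beta_n=\beta n/(n+\alpha)$, so that $v_{n+1}=\beta_nv_n-\varepsilon\nabla g(y_n)$.

(i) After a cutoff away from $x([0,T])$, we may assume that $\nabla g$ is bounded and Lipschitz. We have

$$v_n=-\varepsilon\sum_{i<n}\beta_{i+1}\cdots\beta_{n-1}\nabla g(y_i).$$

The products lie in $[0,1]$ and tend to $(\tau/t)^\alpha$ when $t_i\to\tau>0$ and $t_n\to t$. The polygons through the $x_n$ are therefore equi-Lipschitz. Along any uniformly convergent subsequence, with limit $X$, we get $v_n\to-\int_0^t(\tau/t)^\alpha\nabla g(X(\tau))\,d\tau$ whenever $t_n\to t$. Thus $X$ solves the integral form of (3), whose solution is unique by Gronwall's lemma.

(ii) We have $1-\beta_n=\varepsilon a(t_n)(1+O(\varepsilon))$, $y_n=u_n+\varepsilon(\frac12+\beta_n)v_n$ and $u_{n+1}-u_n=\frac\varepsilon2(v_n+v_{n+1})$. With $S_n=(\nabla g(u_n),\nabla^2g(u_n)v_n)$, Taylor's formula gives

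$$w_{n+1}-w_n-\varepsilon\mathcal X_n=-\tfrac12\varepsilon^2S_n+O(\varepsilon^2a|w_n|_g).$$

At $t=t_n+\tau$, both $\dot w$ and $\mathcal X(t,w)$ therefore equal $\mathcal X_n-\tau S_n+O(\varepsilon a|w_n|_g)$. Finally, $|w(t)|_g=(1+O(\varepsilon))|w_n|_g$. ∎

Let $e_j(z)$ be unit eigenvectors for $\lambda_j(z)$. Near $M$ write

$$u=z+\sum_j\omega_j(z)^{-1/2}\xi_je_j(z),\qquad z\in M.$$

The conjugate momenta are $p_i=\langle v,\partial u/\partial z^i\rangle$ and $\eta_j=\langle v,\partial u/\partial\xi_j\rangle$. We identify the covector $p$ with a tangent vector. Gradients and Hessians of functions on $M$ are Riemannian. Put

$$J_j=\tfrac12(\xi_j^2+\eta_j^2),\qquad r^2=|p|^2+2\sum J_j,\qquad E_2=\tfrac12|p|^2+\sum\omega_j(z)J_j.$$

The $e_j$ are only defined up to sign, but none of the functions constructed below depends on the signs.

Let $\mathcal O_l$ denote the smooth functions vanishing to order at least $l$ in $(p,\xi,\eta)$. Then $E=E_2+\mathcal O_3$. The Poisson bracket $\{F,E\}$ is the derivative of $F$ along $\dot u=v$, $\dot v=-\nabla g(u)$. All estimates below are uniform for $z$ in a compact subset of $M$ and for $r$, $a$ small.

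**Lemma 2.** There are functions $I_j=J_j+\mathcal O_3$ such that $\{I_j,E\}\in\mathcal O_{N+1}$ and

$$E=\tfrac12|p|^2+\sum\omega_j(z)I_j+p\cdot\mathcal O_2+\mathcal O_4. \tag{5}$$

*Proof.* We have $\{\mathcal O_l,\mathcal O_{l'}\}\subset\mathcal O_{l+l'-2}$, and the $(z,p)$ part of this bracket lies in $\mathcal O_{l+l'-1}$. Let $\chi$ be a homogeneous polynomial of degree $l\ge3$ in $(p,\xi,\eta)$, with coefficients depending on $z$. Its time-one Hamiltonian flow changes the coordinates by $\mathcal O_{l-1}$. It transforms $E$ into

$$E+\sum\omega_j\{J_j,\chi\}+\mathcal O_{l+1}.$$

The operator $\sum\omega_j\{J_j,\cdot\}$ multiplies $\prod(\xi_j+i\eta_j)^{n_j}(\xi_j-i\eta_j)^{n'_j}$ by $\pm i\sum(n_j-n_j')\omega_j(z)$, and treats $z,p$ as parameters. By (H2) we can remove, successively for $l=3,\dots,N$, all monomials with $n\ne n'$. Taking $\chi$ without terms with $n=n'$ makes it unique, hence globally defined.

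We obtain a symplectic map $\Phi=\mathrm{id}+\mathcal O_2$ with $E\circ\Phi=Z+\mathcal O_{N+1}$, where $Z=E_2+\mathcal O_3$ is a polynomial in $p,J_1,\dots,J_k$. Put $I_j=J_j\circ\Phi^{-1}$. The bracket estimate follows from $\{J_j,Z\}=0$. Every cubic term of $Z$ contains a factor $p_i$, which gives (5). ∎

Now set

$$b_j=a+\varepsilon\lambda_j(z),\qquad \rho=ar+a^2+r^{N-1},$$
$$A_j=I_j+\frac{b_j}{2\omega_j}\xi_j\eta_j,\qquad\mathcal E=E+\frac12\sum b_j\xi_j\eta_j.$$

Both $A_j-J_j$ and $\mathcal E-E_2$ are $O((r+a)r^2)$. For a smooth function $f$ on $M$, let $P_f=\langle p,\nabla f(z)\rangle$.

**Lemma 3.** Along $w(t)$, for $\varepsilon\ge0$, every smooth $F(z,p,\xi,\eta)$ satisfies

$$\dot F=\{F,E\}-a\,p\cdot\partial_pF-\sum b_j\eta_j\partial_{\eta_j}F+O\big(\varepsilon r(r+a)|\nabla F|\big). \tag{6}$$

Moreover,

$$\dot A_j=-b_jJ_j+O(\rho r^2),\qquad\dot{\mathcal E}=-a|p|^2-\sum b_j\omega_jJ_j+O\big(a(r+a)r^2\big), \tag{7}$$

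and

$$\begin{aligned}\dot P_f={}&\nabla^2f(p,p)-\sum J_j\langle\nabla\omega_j,\nabla f\rangle-aP_f\\&+O\big(r^2|p|+r^3|\nabla f|+\varepsilon r(r+a)(|p|+|\nabla f|)\big).\end{aligned} \tag{8}$$

*Proof.* The momenta are linear in $v$, so the force $-av$ contributes $(-ap,-a\eta)$ to $(\dot p,\dot\eta)$. Next, $\nabla^2g(u)=\nabla^2g(z)+O(r)$, and $\partial u/\partial z^i$ is tangent to $M$ up to $O(r)$. Hence the force $-\varepsilon\nabla^2g(u)v$ contributes $-\varepsilon\lambda_j\eta_j+O(\varepsilon r^2)$ to $\dot\eta_j$ and $O(\varepsilon r^2)$ to $\dot p$. With Lemma 1(ii), this proves (6).

From (6) and Lemma 2 we get

$$\dot I_j=-b_j\eta_j^2+O(\rho r^2),\qquad\dot E=-a|p|^2-\sum b_j\omega_j\eta_j^2+O(a(r+a)r^2),$$
$$\tfrac d{dt}(\xi_j\eta_j)=\omega_j(\eta_j^2-\xi_j^2)+O((r+a)r^2). \tag{9}$$

The derivatives of $b_j$ and $b_j/\omega_j$ are $O(a^2+ar)$, and (7) follows.

Finally, $\{P_f,E_2\}$ equals the first two terms in (8), while $\{P_f,E-E_2\}=O(r^2|p|+r^3|\nabla f|)$. ∎

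Let $\bar t=\varepsilon^{-3/2}$, with $\bar t=\infty$ if $\varepsilon=0$.

**Lemma 4.** Let $\Omega\subset M$ be compact, and let $1/T$, $\varepsilon$ and $r(T)$ be small. As long as $z$ stays in $\Omega$ after time $T$,

$$r(t)\le Cr(T)\exp\Big(-\frac14\int_T^ta\Big). \tag{10}$$

If also $t\le\bar t$, then

$$r(t)\le Cr(T)(T/t)^{\alpha/2},\qquad\int_T^t\rho\le C\big(r(T)+T^{-1}+\sqrt\varepsilon+Tr(T)^{N-1}\big). \tag{11}$$

*Proof.* We have $\mathcal E\asymp r^2$, and (7) gives $\dot{\mathcal E}\le-a(1-C(r+a))\mathcal E\le-\frac a2\mathcal E$. So $r$ remains small, (10) holds, and $\int_T^t ar\le Cr(T)$. Also $\int_T^{\bar t}a^2\le C(T^{-1}+\sqrt\varepsilon)$. Inserting these bounds in the first differential inequality gives the bound on $r$ in (11). The bound on $\int\rho$ follows because $(N-1)\alpha>2$. ∎

Suppose that the solution of (3) is attracted by $M$. Then $r=O(t^{-\alpha/2})$ along it. For the algorithm, let $o(1)$ denote a quantity that vanishes when first $\varepsilon\to0$ and then $T\to\infty$. By Lemmas 1 and 4, as long as $z\in\Omega$ and $T\le t\le\bar t$,

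$$r(t)\le Ct^{-\alpha/2},\qquad\int_T^t\rho=o(1). \tag{12}$$

Since $\|\dot w\|=O(r)$, estimate (10) shows that the length of $w$ after $\bar t$ tends to zero with $\varepsilon$. Applying this on a slightly larger compact set, we obtain:

$(*)$ If $z(t)$ stays in a fixed compact subset of $M$ on $[T,\bar t]$, then $x_\infty(s)$ exists and lies in $M$ for small $s$, and $x_\infty(s)-z(\bar t)\to0$.

**Corollary 5.** Let $\alpha>2$, and let the solution of (3) be attracted by $M$. Then it converges. For every $\gamma>0$, as $s\to0$,

$$\sup_n\|x_n-x(t_n)\|\to0\qquad\text{and}\qquad x_\infty(s)\to\lim_{t\to\infty}x(t).$$

*Proof.* Let $\Omega$ be a compact neighborhood in $M$ of the cluster set. By (12), both curves have length $O(T^{1-\alpha/2})$ on $[T,\bar t]$, and so they cannot leave $\Omega$. Apply Lemma 1(i) and the length bound preceding $(*)$. ∎

From now on, $0<\alpha<2$. We begin with the differential equation.

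**Theorem 6.**

(a) If the solution of (3) is attracted by $M$, then the finite limits
$$c_j=\lim_{t\to\infty}t^\alpha J_j,\qquad h=\lim_{t\to\infty}t^\alpha E$$
exist. Put $W=\sum c_j\omega_j$. All cluster points lie in $\{W\le h\}$, and one of them is a critical point of $W$ with value $h$.

(b) Let $x_0=z_0+\delta\sum q_je_j(z_0)$ with $z_0\in M$ and $|q|=1$. Put $d_j=\omega_j(z_0)^{1-\alpha}q_j^2$ and $W_0=\sum d_j\omega_j$. Assume that $\{W_0\le\Lambda\}$ is compact for some $\Lambda>W_0(z_0)$. Then the solution is attracted by $M$ for small $\delta>0$. For a constant $C_\alpha>0$, locally uniformly in $(z_0,q)$,
$$\lim_{\delta\to0}\delta^{-2}c_j=C_\alpha d_j,\qquad\limsup_{\delta\to0}\delta^{-2}h\le C_\alpha W_0(z_0).$$

*Proof.* (a) Put $K=\frac12t^\alpha|p|^2$. By (7) with $\varepsilon=0$,

$$\tfrac d{dt}(t^\alpha A_j)=O(t^\alpha r^2\rho),\qquad\tfrac d{dt}(t^\alpha\mathcal E)=-\frac\alpha tK+O(t^\alpha r^2\rho). \tag{13}$$

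The errors are integrable by (11). Hence the limits exist, $\int^\infty K/t<\infty$, and $K+W(z)\to h$.

Since $\alpha<2$, the quantities $t^\alpha(r^3+ar)$ and $t^{\alpha-1}P_W$ tend to zero. Thus (8) gives

$$t\,\tfrac d{dt}(t^{\alpha-1}P_W)=-|\nabla W(z)|^2+O(K)+o_{t\to\infty}(1).$$

If $\liminf(K+|\nabla W|^2)>0$, then dividing by $t$ and integrating gives $t^{\alpha-1}P_W\to-\infty$, a contradiction. So $K\to0$ and $\nabla W(z)\to0$ along a sequence of times, which proves (a).

(b) Let $\phi$ solve $\ddot\phi+\frac\alpha t\dot\phi+\phi=0$, $\phi(0)=1$, $\dot\phi(0)=0$. The asymptotics of Bessel functions give $\frac12t^\alpha(\phi^2+\dot\phi^2)\to C_\alpha>0$. On $[0,T]$, the function $(x(t)-z_0)/\delta$ converges in $C^1$ to $\sum q_j\phi(\omega_j(z_0)t)e_j(z_0)$.

Use these values at time $T$ in (11) and (13). As long as $W_0(z)\le\Lambda$, we obtain for $t\ge T$

$$t^\alpha J_j=C_\alpha\delta^2(d_j+o(1)),\qquad t^\alpha E_2\le C_\alpha\delta^2(W_0(z_0)+o(1)), \tag{14}$$

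where first $\delta\to0$ and then $T\to\infty$. These relations imply $W_0(z)\le W_0(z_0)+o(1)<\Lambda$. They therefore hold for all $t\ge T$, and (b) follows. ∎

We come to the first main result.

**Theorem 7.** Let $0<\alpha<2$, and let the solution of (3) be attracted by $M$, with $c_1>0$. Put $\Lambda_0=h/c_1$. Assume that $\{\omega_1\le\Lambda\}$ is compact for some $\Lambda>\Lambda_0$, and that $\gamma>\lambda_1$ on $\{\omega_1\le\Lambda_0\}$. Let $\ell$ be the largest critical value of $\omega_1$ not exceeding $\Lambda_0$.

Then (1) converges to a point $x_\infty(s)\in M$ for all small $s$, and

$$\limsup_{s\to0}\omega_1(x_\infty(s))\le\ell.$$

In particular, if all critical points of $\lambda_1$ in $\{\omega_1\le\Lambda_0\}$ minimize $\lambda_1$ on $M$, then

$$\operatorname{dist}\big(x_\infty(s),\operatorname{argmin}_M\lambda_1\big)\to0\qquad(s\to0).$$

*Proof.* Decreasing $\Lambda$, we may assume that $\gamma>\lambda_1$ on $\Omega=\{\omega_1\le\Lambda\}$. Consider

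$$Q=\frac{\mathcal E}{A_1},\qquad G=\frac{|p|^2+\sum_{j\ge2}J_j}{J_1}.$$

By Lemma 1 and Theorem 6, at time $T$ we have $A_1>0$, $Q=\Lambda_0+o(1)$ and $\omega_1(z)\le\Lambda_0+o(1)$.

Take the maximal subinterval of $[T,\bar t]$, starting at $T$, on which $z\in\Omega$, $A_1>0$ and $Q\le\Lambda$. On it $A_1\asymp J_1\asymp r^2$, and

$$Q=\omega_1(z)+\frac{|p|^2}{2J_1}+\sum_{j\ge2}\omega_j\frac{J_j}{J_1}+O(r+a),\qquad\frac{\dot A_1}{A_1}=-b_1+O(\rho). \tag{15}$$

Combining this with (7) gives the decrease property

$$\dot Q=-(a-\varepsilon\lambda_1)\frac{|p|^2}{2J_1}-\varepsilon\sum_{j\ge2}(\lambda_j-\lambda_1)\omega_j\frac{J_j}{J_1}+O(\rho)\le-c\varepsilon G+C\rho, \tag{16}$$

with $c>0$. By (12),

$$Q(t')\le Q(t)+o(1)\qquad\text{for }t\le t'. \tag{17}$$

Hence $Q$ and $\omega_1(z)$ stay below $\Lambda_0+o(1)$, and $A_1$ stays positive by (15). The interval is therefore all of $[T,\bar t]$, and $(*)$ applies. Integrating (16) also gives $\varepsilon\int_T^{\bar t}G\le C$.

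Fix $S>1$. On $[1/\varepsilon,S/\varepsilon]$, relation (15) yields $r\asymp\varepsilon^{\alpha/2}$, with constants depending on $S$. Since $\alpha<2$, the quantities $r$, $a/r$ and $\rho/r$ tend to zero uniformly there. So does $V=\varepsilon P_{\omega_1}/A_1$. By (8) and (15),

$$\dot V=\varepsilon\big(-|\nabla\omega_1(z)|^2+O(G)+O(r+a/r+\rho/r)\big).$$

For small $\varepsilon$ it follows that

$$\varepsilon\int_{1/\varepsilon}^{S/\varepsilon}\big(G+|\nabla\omega_1(z)|^2\big)\,dt\le C,$$

with $C$ independent of $S$ and $T$. At some time $\hat t$ the integrand is thus at most $C/(S-1)$, while $\omega_1(z(\hat t))\le\Lambda_0+o(1)$.

Let $\mu>0$. By compactness and (15), $Q(\hat t)\le\ell+\mu$ once $S$ and $T$ are large and $\varepsilon$ is small. Now (17) and (15) give $\omega_1(z(\bar t))\le\ell+\mu+o(1)$, and $(*)$ concludes the proof. ∎

**Remark 8.** The limits $s\to0$ and $n\to\infty$ need not commute. Choose $N\ge3$ with $(N-1)\alpha>2$, and consider on $\mathbb R^3$

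$$g(z,y_1,y_2)=\tfrac12(1+z^2)^2y_1^2+\tfrac92N^2\big(1+(z-1)^2\big)^2y_2^2.$$

Here $M$ is the $z$-axis, $\omega_1=1+z^2$ and $\omega_2=3N(1+(z-1)^2)>N\omega_1$. So (H1) and (H2) hold.

By Theorem 6(b), $c_1,c_2>0$ on a nonempty open set of starting points. For these, $W$ is a strictly convex quadratic, and Theorem 6(a) gives

$$x(t)\to\Big(\frac{3Nc_2}{c_1+3Nc_2},0,0\Big)\ne0.$$

By Theorem 7, however, $x_\infty(s)\to0$ for every $\gamma>(h/c_1)^2$. If the starting point is near $(1,0,0)$, the algorithm increases both the trace and the largest eigenvalue of the Hessian. Its bias therefore differs from the usual preference for flat minima.

**Remark 9.** If $\nabla g$ is $L_g$-Lipschitz, the condition on $\gamma$ in Theorem 7 holds whenever $s<(1-\beta)/L_g$. This is the lower half of the range in [1]. Moreover, for $z\in M$,

$$\limsup_{x\to z,\ x\notin M}\frac{\sqrt{g(x)}}{\|\nabla g(x)\|}=(2\lambda_1(z))^{-1/2}.$$

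So in the last case of Theorem 7 the algorithm selects the minimizers with the worst Łojasiewicz constant.

## 3 Convergence rates with respect to the step size

For $k=1$ the two selection rules agree, and the effect of $\gamma$ can be measured precisely. We drop the index from $\omega,J,I,A,b,\xi,\eta$.

**Theorem 10.** Let $k=1$ and $0<\alpha<2$. Suppose that the solution of (3) converges, with $c_1>0$, to a nondegenerate local minimizer $z_*\in M$ of $\lambda_1$. Put

$$\lambda=\lambda_1(z_*),\qquad U=\omega(z)-\omega(z_*),\qquad D_0=\tfrac12|p|^2+UJ.$$

Then the finite limit $c_*=\lim_{t\to\infty}t^{3\alpha/2}D_0$ exists along this solution. With $\Psi$ as in (4), the following hold as $s\to0$.

(a) If $\gamma\ge(1-\alpha)\lambda$, then (1) converges for small $s$, and
$$\sup_n\|x_n-x(t_n)\|\to0,\qquad\|x_\infty(s)-z_*\|=O(\Psi(s)).$$

(b) If $\gamma<(1-\alpha)\lambda$ and $c_*>0$, then $\liminf_{s\to0}\sup_n\|x_n-x(t_n)\|>0$.

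(c) If $\gamma\ge(1-\alpha)\lambda$, $c_*>0$ and $m=2$, then $\limsup_{s\to0}\|x_\infty(s)-z_*\|/\Psi(s)>0$.

*Proof.* Since $k=1$, we may take $N$ with $(N-3)\alpha\ge2$. Let $\zeta=\|z-z_*\|$. We work in a neighborhood of $z_*$ where $U\asymp\zeta^2$. Define

$$R=\sqrt{c_1}\,t^{-\alpha/2}e^{-(\gamma+\lambda)\varepsilon t/2},\qquad\Gamma=Re^{\lambda\varepsilon t},\qquad Y=\frac{D_0}{R^2}+R,\qquad\Theta=\sqrt Y+\frac aR.$$

The functions $R$ and $\sqrt\Gamma$ will measure the normal and the tangential amplitude.

**Step 1: the tangential energy.** Assume that $J\asymp R^2$ and that $\Theta$ is small. Then

$$r\asymp R,\qquad a\le R\le Y,\qquad\zeta=O(\sqrt Y),\qquad|p|=O(R\sqrt Y),\qquad R^{N-3}=O(a).$$

Also $b=a+\varepsilon\lambda+O(\varepsilon Y)$. So (7) gives

$$\tfrac d{dt}\ln(A/R^2)=O(aR+\varepsilon Y)=O(a\Theta). \tag{18}$$

By (5), the function $D=E-\omega(z_*)I$ satisfies

$$D-D_0=U\mathcal O_3+p\cdot\mathcal O_2+\mathcal O_4.$$

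This remainder is $O(R^3\sqrt Y)$, and so are its images under $p\cdot\partial_p$ and $\eta\partial_\eta$. Furthermore $|\nabla D|=O(R\sqrt Y)$ and $\{D,E\}=O(aR^4)$. Hence (6) and (9) yield

$$\dot D=-a|p|^2-bU\eta^2+O(aR^3\sqrt Y),$$
$$\frac d{dt}\Big(\frac{bU}{2\omega}\xi\eta\Big)=\frac{bU}2(\eta^2-\xi^2)+O(aR^3\sqrt Y).$$

Let $P=P_f$ with $f=\zeta^2/2$. Then $\nabla^2f=\mathrm{Id}+O(\zeta)$ and $\langle\nabla\omega,\nabla f\rangle=2U+O(\zeta^3)$. By (8),

$$P=O(RY),\qquad\dot P=|p|^2-2UJ+O(R^2Y\Theta). \tag{19}$$

Put $\mathcal D=D+\frac{bU}{2\omega}\xi\eta+\frac14(a-\varepsilon\lambda)P$. Adding the above relations and using $R^3\sqrt Y\le R^2Y\Theta$, we find

$$\mathcal D=D_0+O(R^2Y\Theta),\qquad\dot{\mathcal D}=-\tfrac12(3a+\varepsilon\lambda)\mathcal D+O(aR^2Y\Theta).$$

The logarithmic derivative of $R^2\Gamma$ is exactly $-\frac12(3a+\varepsilon\lambda)$. Since $R\le\Gamma$, the quotient $\Delta=\mathcal D/(R^2\Gamma)$ satisfies

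$$\begin{gathered}Y\le2(1+|\Delta|)\Gamma,\qquad|\dot\Delta|\le Ca\Theta(1+|\Delta|),\\ \frac{D_0}{R^2\Gamma}=\Delta+O\big(\Theta(1+|\Delta|)\big).\end{gathered} \tag{20}$$

**Step 2: the differential equation.** Let $\varepsilon=0$. Theorem 6(a) gives $h=c_1\omega(z_*)$, so $t^\alpha|p|^2\to0$. Hence $J/R^2\to1$ and $\Theta\to0$. By (20), $1+|\Delta|=O(t^{\alpha/4})$, and then $Y=O(t^{-\alpha/4})$. Thus $a\Theta$ is integrable and $\Delta$ has a finite limit $\Delta_*$. This gives $c_*=c_1^{3/2}\Delta_*$.

**Step 3: the oscillatory phase.** Let $B\ge1$ and $\sigma>0$. Define $t_*$ by $R(t_*)=B\varepsilon$, and put $\Gamma_*=\Gamma(t_*)$. For fixed $B$ we have $\varepsilon t_*\asymp|\ln\varepsilon|$ and $e^{(\gamma+\lambda)\varepsilon t_*}\asymp\varepsilon^{\alpha-2}|\ln\varepsilon|^{-\alpha}$. Therefore

$$\sqrt{\Gamma_*}\asymp\Psi(s). \tag{21}$$

Let $\hat t\le t_*$ be maximal such that $\Gamma\le\sigma$ on $[T,\hat t]$. Fix a small $\mu>0$. We claim that

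$$|\Delta-\Delta_*|\le\mu,\qquad|\ln(A/R^2)|\le\mu,\qquad\Theta\le\mu\qquad\text{on }[T,\hat t], \tag{22}$$

provided $\sigma$ and $1/B$ are small, then $T$ is large, and then $\varepsilon$ is small.

At time $T$ the three quantities are $o(1)$, by Step 2 and Lemma 1. As long as (22) holds, $Y=O(\Gamma)$ with a constant independent of $\sigma,B,T$. On $[T,1/\varepsilon]$ we then have $a\asymp1/t$ and $\Theta=O(t^{-\alpha/4}+t^{\alpha/2-1})$. On $[1/\varepsilon,\hat t]$ we have $a\asymp\varepsilon$ and

$$\frac aR\le\frac CBe^{-(\gamma+\lambda)\varepsilon(t_*-t)/2},\qquad
\Gamma(t)\le\begin{cases}C\varepsilon^{\alpha/2},&\gamma\ge\lambda,\\ C\Gamma(\hat t)e^{-(\lambda-\gamma)\varepsilon(\hat t-t)/4},&\gamma<\lambda.\end{cases} \tag{23}$$

Consequently $\sup\Theta+\int a\Theta\le C(\sqrt\sigma+1/B)+o(1)$. By (18) and (20), none of the bounds in (22) can be reached. This proves the claim.

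If $c_*>0$, we take $\mu$ so small that (20) also gives

$$D_0\asymp R^2\Gamma\qquad\text{on }[T,\hat t]. \tag{24}$$

**Step 4: proof of (a).** Here $\Gamma_*\to0$. Since $\ln\Gamma$ is convex, $\hat t=t_*$ and $\zeta=o(1)$ on $[T,t_*]$.

For $t\ge t_*$ put $\tau=\varepsilon(t-t_*)$, $\pi=p/\varepsilon$ and $\chi=e^{-\gamma\tau/4}$. By (10), $r=O(\varepsilon\chi)$ while $z$ stays near $z_*$. Use a chart centered at $z_*$, and write a prime for $d/d\tau$. Then (6) gives

$$z'=O(|\pi|+\varepsilon\chi),\qquad\pi'=-\frac a\varepsilon\pi+O\big(\chi(|z|+|\pi|+\varepsilon)\big).$$

Since $a/\varepsilon\ge\gamma$, the function $V=|z|+C_1|\pi|+\varepsilon$ (with coordinate norms) satisfies $V'\le C\chi V$ for a large constant $C_1$. At $\tau=0$ we have $V=O(\sqrt{\Gamma_*})$, so this bound persists for all $\tau\ge0$. The equation for $\pi$ then yields

$$|\pi|+|z'|=O\big(\chi\sqrt{\Gamma_*}\big). \tag{25}$$

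Together with (21) and Lemma 1(i), this proves (a).

**Step 5: proof of (b).** Now $\Gamma_*\to\infty$, so $\Gamma(\hat t)=\sigma$ and $\varepsilon\hat t\to\infty$. On $[\hat t-1/\varepsilon,\hat t]$ we have $\Gamma\asymp\sigma$ and $R\asymp R(\hat t)\ge\varepsilon$.

If (b) fails, then $\zeta\to0$ uniformly on this interval along some sequence $\varepsilon\to0$. By (19) and (24), with $\mu$ small, $\dot P\ge c\sigma R^2$ there. So $P$ increases by at least $c'\sigma R(\hat t)^2/\varepsilon\ge c'\sigma R(\hat t)$. But $|P|/R(\hat t)=O(\zeta)\to0$, a contradiction.

**Step 6: proof of (c).** Let $z$ be arclength measured from $z_*$, and let $\kappa=\sqrt{\omega''(0)}$. By (6),

$$\dot z=p+O(r^2+\varepsilon ar),\qquad\dot p=-ap-J\omega'(z)+O\big(r^3+\varepsilon r(r+a)\big). \tag{26}$$

By (24), the vector $(\kappa Rz,p)$ has length of order $R\sqrt\Gamma$ on $[T,t_*]$. By (22) and (26), its argument has derivative

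$$-\kappa R(1+O(\mu))+O\big(a+R^2/\sqrt\Gamma\big)\le-\kappa R/2.$$

Since $\int_T^{t_*}R\to\infty$, the argument at $t_*$ is a continuous function of $\varepsilon$ that tends to $-\infty$. Hence, for any prescribed direction, there is a sequence $\varepsilon\to0$ along which $(z,\pi)(t_*)/\sqrt{\Gamma_*}$ converges to a nonzero vector with that direction.

By (23), $\int_{T'}^{t_*}(aR+\varepsilon\Gamma)$ vanishes when $\varepsilon\to0$ and then $T'\to\infty$. So (18) gives $A(t_*)/\varepsilon^2\to B^2$. After $t_*$ we have $a/\varepsilon\to\gamma$, and (7) shows that $J/\varepsilon^2\to B^2e^{-(\gamma+\lambda)\tau}$ locally uniformly in $\tau$.

Since $\varepsilon/\sqrt{\Gamma_*}\to0$, it follows from (26) that, along our sequence, $z/\sqrt{\Gamma_*}$ converges to a solution of

$$Z''+\gamma Z'+\kappa^2B^2e^{-(\gamma+\lambda)\tau}Z=0.$$

By (25), the convergence is uniform on $[0,\infty)$.

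This equation has the solution $Z=\sum_{i\ge0}Z_ie^{-i(\gamma+\lambda)\tau}$, where $Z_0=1$ and

$$i(\gamma+\lambda)\big(i(\gamma+\lambda)-\gamma\big)Z_i=-\kappa^2B^2Z_{i-1}.$$

It tends to $1$ at infinity. Prescribing the direction of its initial data, we obtain a sequence along which $\|x_\infty(s)-z_*\|/\sqrt{\Gamma_*}$ has a positive limit. By (21), this proves (c). ∎

It remains to see that $c_*>0$ does occur.

**Lemma 11.** Let $k=1$, $0<\alpha<2$, and let $z_*$ be a nondegenerate local minimizer of $\lambda_1$. Let $z_0\in M\setminus\{z_*\}$ be close enough to $z_*$. Then for small $\delta>0$, the starting point $x_0=z_0+\delta e_1(z_0)$ satisfies the hypotheses of Theorem 10 with $c_*>0$.

*Proof.* Shrink $M$ so that $z_*$ is the strict minimizer and the only critical point of $\omega$. By Theorem 6, $x(t)\to z_*$ and $c_1\asymp\delta^2$. By (14), for a fixed large $T$ and small $\delta$, we have $J\asymp R^2$ and $Y$ is uniformly small on $[T,\infty)$. The constants in Step 1 do not depend on $\delta$.

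For a large $B$, define $t'<t''$ by $t'R(t')=1/B$ and $t''R(t'')=B$. The ratio $t''/t'$ does not depend on $\delta$.

On $[t'',\infty)$ the quantity $\Theta$ is small, and $(1+|\Delta|)\Gamma\asymp Y$ because $\Gamma=R$. So (20) gives $Y\le C(t''/t)^{\alpha/4}$, and hence $\int_{t''}^\infty a\Theta\le C$.

Suppose that $c_*=0$ along a sequence $\delta\to0$. Integrating (20) backwards gives $\Delta(t'')=O(1)$, so $Y(t'')\to0$. In a chart centered at $z_*$, the function $V=|z|+t|p|+R$ therefore tends to zero at $t''$. By (6), $|t\dot V|\le C_BV$ on $[t',t'']$. Gronwall's lemma now gives $z(t')\to z_*$.

However, the length of the trajectory up to $t'$ is at most $C_T\delta+C\int_0^{t'}R=C_T\delta+O(1/B)$. For large $B$ and small $\delta$ this is less than $\frac12\|z_0-z_*\|$, a contradiction. ∎

**Remark 12.** Theorem 10 applies to the factorization loss $g(x_1,x_2)=\frac12(x_1x_2-1)^2$, with $z_*=(1,1)$ and $\lambda=2$.

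The failure in part (b) can occur within the step size range of [1]. Take $g(z,y)=\frac12y^2+\mu\,\psi(z,y)z^2y^2$, where $\psi\ge0$ is a smooth cutoff equal to $1$ near the origin. Then $\lambda=1$ and $L_g=1+O(\mu)$. For $\alpha<1/2$ and small $\mu>0$, the interval $L_g/2<\gamma<(1-\alpha)\lambda$ is nonempty.

## 4 Conclusions

For $\alpha<2$, equation (3) does not in general predict where algorithm (1) stops, however small the step. Two damping terms of order $\sqrt s$ decide the outcome. The Hessian damping singles out the smallest positive eigenvalue. Its competition with $\gamma$ produces the threshold $\gamma=(1-\alpha)\lambda$ and the order (4). For $\alpha>2$, neither term affects the limit as $s\to0$.

We have not treated $\alpha=2$, resonances or eigenvalue crossings. We verified $c_1>0$ and $c_*>0$ only for starting points near $M$, and we do not know whether they hold almost everywhere in the basin of $M$. The exact threshold in $\gamma$ for $k\ge2$ also remains open.
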